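# Optimal Row Orders for Sparse Binary Vector Similarity Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can the order of the rows of a sparse binary matrix $A$ help in finding the entries of $Ax$ that reach a threshold $t$? We answer this question for the composite tree algorithm of Levchenko, Ma, Xiao and Zhang, whose worst-case cost is linear in the number $m$ of rows. Let the rows and the query have at most $k$ ones, and let $2\le t\le k$. We show that one order, valid for all queries and thresholds, limits the composite tree to $m^{1-2/(k-t+2)}\,\mathrm{poly}(k,\lg m)$ nodes plus $O(\lg m)$ nodes per match. For all $k$, $t$ and $m$, the first term is worst-case optimal up to the $\mathrm{poly}(k,\lg m)$ factor. For two-term conjunctive queries and fixed $k$, we also determine the optimal exponent when each query may choose among a few stored orders. For even $k$, it falls from $(k-2)/k$ to $(k-2)/(k+2)$.

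## 1 Introduction

In what order should a cookbook print its recipes? Imagine a reader who has twenty ingredients and wants every recipe that uses at least eighteen of them. To help her, the publisher lists the ingredients used in each half of the book, in each quarter, and so on. She skips any part whose list has fewer than eighteen of hers. Her time is wasted on parts whose recipes use eighteen of her ingredients between them, although no single recipe does. Can the publisher make such parts rare for every reader at once?

The reader is running the similarity search algorithm of Levchenko, Ma, Xiao and Zhang [9], and the parts that she opens form its *composite tree*. Those authors take the order of the dictionary as given. They bound the amortized cost in terms of column frequencies, and they observe that a query with no answers can take linear time. We treat the order as something to be chosen, and we determine the best worst-case guarantee that this choice can provide.

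### 1.1 Problem Description

Let $A$ be a binary matrix with $m\ge2$ rows, where $m$ is a power of two. We regard each row, and each query $x$, as a set of at most $k$ columns. A row $R$ is a *match* if $|R\cap x|\ge t$.

Fix an order of the rows. A *block* is a dyadic interval of this order. It is *live* if the union of its rows contains at least $t$ columns of $x$. The composite tree $T$ of [9] consists exactly of the live blocks, and the query takes time $O(k(|T|+1))$. For $t=1$ every live block contains a match, so we assume $2\le t\le k$. We prove the following.

**One order.** Every matrix has an order in which every query with $z$ matches satisfies
$$|T|\le k^{O(1)}\,m^{1-2/(k-t+2)}\lg^5m+z(\lg m+1).$$
A randomized algorithm finds such an order, with probability at least $3/4$, in expected time $m\cdot\mathrm{poly}(k,\lg m)$. Conversely, there are matrices for which every order has a query with no matches and $|T|\ge m^{1-2/(k-t+2)}/(4k)$. These are the cases $s=t-1$ of Theorems 7 and 8, which also cover queries that share at most $s$ columns with any row.

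The exponent thus depends only on the slack $k-t$. It is $0$ for $t=k$, $1/3$ for $t=k-1$, and $1/2$ for $t=k-2$, however large $k$ may be.

**Several orders.** Consider queries with $|x|=t=2$, and let each query choose one of $O(k\lg(km))$ stored orders. The exponent then falls to
$$\sigma_k=\Big(1+\frac1{\lfloor k/2\rfloor-1}+\frac1{\lceil k/2\rceil-1}\Big)^{-1}\quad(k\ge4),\qquad \sigma_2=\sigma_3=0.$$
For fixed $k\ge4$, no collection of $m^{o(1)}$ orders achieves a smaller worst-case exponent (Theorems 10 and 11).

### 1.2 Other Applications

Search engines intersect sorted lists of document identifiers, and they are free to assign the identifiers. The cost of adaptive intersection and threshold algorithms is governed by the size of a certificate [2, 6]. In the form used by Barbay and Kenyon [2], a certificate partitions the identifiers into intervals, each of which is a single match or meets fewer than $t$ of the lists. Our upper bounds construct such certificates, and Lemma 3 transfers our lower bounds to them at the cost of a logarithmic factor. The exponents above are therefore also the optimal exponents for certificate size.

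Trees of unions, with Bloom filters in place of exact sets, are also used to search sequencing data [12]. False positives only add live blocks, so our lower bounds apply to complete binary trees of this kind.

### 1.3 Related Work

The closest work is that of Wang and Suel [13]. They reorder documents to speed up intersections under a given query distribution, and they relate this objective to adaptive intersection. Their algorithm is a heuristic. Alway, Blais and Salihoglu [1] reorder domains to shrink the certificate of a single join query. Here one order must serve all queries.

The best worst-case bound that we can derive from earlier work uses the low-crossing orders of Welzl and of Chazelle and Welzl [4, 14]; see [7] for recent algorithms. For fixed $k$, any $y$ columns divide the rows into $O(y^k)$ classes. Their theorem then gives an order in which every column changes value $O(m^{1-1/k}\lg m)$ times. This yields the exponent $1-1/k$ for every threshold, and it gives no saving once $k\ge\lg m$. Our exponent is smaller for every $t\ge2$:

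| | $k=3,\ t=2$ | $k=4,\ t=2$ | $k=6,\ t=2$ | $k=20,\ t=18$ |
|---|---|---|---|---|
| Low-crossing order | 2/3 | 3/4 | 5/6 | 19/20 |
| Optimal single order | 1/3 | 1/2 | 2/3 | 1/2 |
| Several orders, two-term queries | 0 | 1/3 | 1/2 | n/a |

Our construction borrows two ideas from locality-sensitive filtering. Rashtchian, Sharma and Woodruff [10] group the rows contained in a random set of columns, and Christiani and Pagh [5] generate filters by a branching process. Those methods place a row in many groups, whereas we place it once. We add a rule that forces the rows of a group to agree on the frequent columns, and this rule is what gives the optimal exponent. Exponents of a similar shape occur in Rivest's analysis of partial-match retrieval [11].

Our results concern indices that search ordered lists of rows. Other data structures can be faster by using more space, for instance by hashing all $t$-subsets of all rows, or by the recent methods of Bressan et al. [3].

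### 1.4 Organization

Section 2 constructs the order. Section 3 proves the upper and lower bounds for one order, and Section 4 treats several orders. Section 5 concludes with open questions.

## 2 The Algorithm

Only the pre-processing stage is new. Once the rows are ordered, the index is built and searched as in [9]. The answers are exact for every order, so our random choices affect only the running time.

### 2.1 Notation

Rows may repeat. Pad each row to exactly $k$ columns, using private columns that occur in no query, and discard the columns that occur in no row. Neither step changes a composite tree. Number the remaining columns $1,2,\dots$ in order of non-increasing frequency. There are at most $km$ of them, and column $a$ lies in at most $km/a$ rows. Let $\lambda=\lceil\lg(2km)\rceil$.

We describe the algorithm for any family of at most $m$ rows having exactly $\kappa$ of these columns each, where $1\le\kappa\le k$. Until Section 4 we need only the whole dictionary, with $\kappa=k$. Define
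$$h=4\kappa\lambda,\qquad N=9h\lambda,\qquad\theta=2^{-1/\kappa},\qquad p_\ell=\theta^\ell .$$
The columns that are *frequent at depth $\ell$* form the set
$$H_\ell=\{a: a\le 1/(2hp_\ell)\}.$$
These sets increase with $\ell$. The set $H_0$ is empty, and $H_h$ contains all columns because $2^{4\lambda}/(8\kappa\lambda)\ge km$. A column outside $H_\ell$ lies in at most $2hkmp_\ell$ rows.

### 2.2 Pre-Processing

The following procedure carries a set $S$ of surviving rows and a subset $E$ of eligible rows.

```
  Algorithm Place(S, E, ℓ):
1   Remove from E each row that lacks a column of H_ℓ occurring in S,
2   If E is empty, then return,
3   If ℓ = h, then
4       Append to the order the rows of E not yet placed
5   else do twice, independently:
6       Keep each column occurring in S independently with probability θ,
7       S' ← the rows of S all of whose columns were kept,
8       Place(S', E ∩ S', ℓ + 1)
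9   end.
```

We call Place $N$ times with $\ell=0$ and with $S$ and $E$ equal to the whole family. Any rows left over go at the end.

For the analysis, we flip the coins for all columns at all nodes of a forest of $N$ complete binary trees of depth $h$. Each node $v$ then has a *sample* $U_v$, consisting of the columns kept at every step from its root to $v$. Let $S_v$ be the set of rows contained in $U_v$. Let $I_v$ be the set of rows placed at leaves of the subtree of $v$, which is an interval of the order. Lines 1 and 7 give the following property.

> **(P)** If $v$ has depth $\ell$, then the rows of $I_v$ are contained in $U_v$ and all have the same intersection with $H_\ell$. In particular, the rows placed at one leaf are equal.

**Lemma 1.** *Each row is left over with probability at most $(2km)^{-3}$. The expected running time is $O(mk^3\lambda^3)$.*

*Proof.* Fix a row $R$ and one tree. A given leaf has $R$ in its sample with probability $\theta^{\kappa h}=2^{-h}$. Condition on this event. The probability that, for some $\ell$, the sample at depth $\ell$ on the path to this leaf contains a column of $H_\ell\setminus R$ is at most $\sum_{\ell=1}^h|H_\ell|p_\ell\le1/2$. If this does not happen, then $R$ stays eligible all the way to the leaf. So the number $Z$ of leaves at which $R$ is eligible has $\mathbb EZ\ge1/2$.

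Let $Z'\ge Z$ be the number of leaves whose samples contain $R$. It is generation $h$ of a branching process with offspring distribution $\mathrm{Bin}(2,1/2)$, so $\mathbb E[Z'^2]=1+h/2$. By Cauchy–Schwarz,
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z^2]}\ge\frac1{4+2h}\ge\frac1{3h}.$$
All $N$ trees therefore miss $R$ with probability at most $e^{-3\lambda}\le(2km)^{-3}$.

Each row lies in $N(h+1)$ of the sets $S_v$ in expectation, and each occurrence costs $O(k)$ time. □

### 2.3 Answering Queries

A *cut* is a gap between two consecutive rows. We bound the cost of a query by exhibiting a small set of cuts. The query algorithm does not need to know them.

**Definition 2.** *Let $F$ be a set of rows and $Q$ a set of columns. A set of cuts* certifies *$(F,Q)$ if, in each resulting interval, the union of the rows of $F$ does not contain $Q$.*

**Lemma 3.** *If a set of $c$ cuts certifies $(F,Q)$ for every $t$-subset $Q$ of $x$, then $|T|\le(c+m-|F|)(\lg m+1)$.*

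*Proof.* A live block has a cut in its interior or contains a row outside $F$. Each cut and each row accounts for at most one block of each length. □

Our cuts will come from the forest. Suppose that no row is left over, and *mark* a set of nodes that is closed under taking parents. Cut between consecutive trees, and between the intervals of the two children of each marked internal node. This uses at most $N$ cuts plus one per marked node. Each resulting interval has the form $I_v$, where $v$ is unmarked or is a leaf.

## 3 Analysis

One order must serve every query, so bounds in expectation are not enough. We start with a tail bound. Let $K=760k^3\lambda^3$.

**Lemma 4.** *Let $\varphi(v)\in[0,1]$ be a function of $U_v$ and the depth of $v$. Suppose that $\mathbb E[\varphi(v')\mid U_v]\le\varphi(v)/2$ whenever $v'$ is a child of $v$. Then $\sum_v\varphi(v)\le K$ with probability at least $1-e^{-10k\lambda}$.*

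*Proof.* Let $\Phi_\ell$ be the sum of $\varphi$ over depth $\ell$. Condition on the samples down to depth $\ell$. Then $\Phi_{\ell+1}$ is a sum of independent variables in $[0,1]$ with total mean at most $\Phi_\ell$. For $\xi>0$, the conditional expectation of $e^{\xi\Phi_{\ell+1}}$ is therefore at most $\exp((e^\xi-1)\Phi_\ell)$.

Since $e^{1/(i+1)}-1\le1/i$, the sequence $\exp(\Phi_\ell/(h+\ell))$ is a non-negative supermartingale. It starts at a value of at most $e^{N/h}=e^{9\lambda}$. By the maximal inequality, with probability at least $1-e^{-10k\lambda}$ we have $\Phi_\ell\le2h(9\lambda+10k\lambda)$ for all $\ell$. Now sum over the $h+1\le5k\lambda$ depths. □

Call $v$ a *$Q$-node* if $Q\subseteq U_v$.

**Lemma 5.** *Fix a set $Q$ of $\kappa-r$ columns, where $r\ge0$. Each of the following holds with probability at least $1-e^{-10k\lambda}$.*

*(a) For a fixed $\ell$, there are at most $Kp_\ell^{-r}$ $Q$-nodes of depth at most $\ell$.*

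*(b) For a fixed non-empty set $B$ of rows, each having exactly $j>r$ columns outside $Q$, there are at most $K|B|^{r/j}$ $Q$-nodes $v$ with $S_v\cap B\ne\emptyset$.*

*Proof.* For (a), let $\varphi(v)=p_i^r$ at $Q$-nodes of depth $i$, and let $\varphi(v)=0$ elsewhere. Passing to a child multiplies the expectation by $\theta^{\kappa-r}\theta^r=1/2$. Each node being counted has $\varphi\ge p_\ell^r$, so Lemma 4 applies.

For (b), let $\varphi(v)=(|S_v\cap B|/|B|)^{r/j}$ at the nodes being counted, and let $\varphi(v)=0$ elsewhere. A child of such a node is a $Q$-node with probability $\theta^{\kappa-r}$. Given this, each row of $S_v\cap B$ survives with probability $\theta^j$. By Jensen's inequality (or trivially if $r=0$), the child's expected value is at most
$$\theta^{\kappa-r}(\theta^j)^{r/j}\varphi(v)=\varphi(v)/2 .$$
Each node being counted has $\varphi\ge|B|^{-r/j}$, so Lemma 4 applies again. □

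The next lemma lets us sum over the subsets of a query without paying for their number.

**Lemma 6.** *Let $|R\cap x|=q<t$ and $0<p\le1/(2k^2)$. Then, summing over the $t$-subsets $Q$ of $x$,*
$$\sum_Qp^{|Q\setminus R|}\le2(kp)^{t-q}.$$

*Proof.* If $Q$ omits $i$ columns of $R\cap x$, then it has $t-q+i$ columns outside $R$. There are at most $k^i\cdot k^{t-q+i}$ such sets. The sum is thus at most $(kp)^{t-q}\sum_{i\ge0}(k^2p)^i$. □

We can now state the main theorem. Write $z_s$ for the number of rows that share more than $s$ columns with $x$, so that $z_{t-1}$ is the number of matches.

**Theorem 7.** *There is an absolute constant $c$ such that, for every dictionary, the order of Section 2.2 has the following property with probability at least $3/4$. For all queries $x$ with $|x|\le k$ and all $1\le s<t\le k$,*
$$|T|\le k^{c(t-s)}\,m^{(k-t)/(k-s+1)}\lg^5m+z_s(\lg m+1).$$

*Proof.* Fix $x$, $s$ and $t$, and put
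$$r=k-t,\qquad d=t-s+1,\qquad g=r+d=k-s+1.$$
If $m^{1/g}<2k^3$, then $|T|<2m\le2(2k^3)^dm^{r/g}$, which suffices. Otherwise choose $\ell$ so that $p=p_\ell$ satisfies
$$\theta km^{-1/g}<p\le km^{-1/g}\le1/(2k^2).$$
This is possible because $p_0=1$ and $p_h\le1/m$.

Let $F$ be the set of rows that share at most $s$ columns with $x$. Obtain $B$ from $F$ by removing the rows whose intersection with $x$ consists of exactly $s$ columns, all of them in $H_\ell$. For a $t$-subset $Q$ of $x$, mark each $Q$-node $v$ that has depth at most $\ell$ or has $S_v\cap B\neq\emptyset$. The marked set is closed under taking parents.

*The cuts certify $(F,Q)$.* Consider a resulting interval $I_v$. If $v$ is a leaf, its rows are equal, and no single row of $F$ contains $Q$. If $v$ is not a $Q$-node, then by (P) the union of $I_v$ does not contain $Q$. In the remaining case, $v$ is deeper than $\ell$ and $I_v$ has no row of $B$. Each row of $F\cap I_v$ then meets $x$ in exactly $s$ columns, all in $H_\ell$. By (P), these are the same $s$ columns for every such row. Their union does not contain $Q$, since $s<t$.

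*The cuts are few.* A row $R\in B$ has $r+|Q\setminus R|>r$ columns outside $Q$. Let $B_j$ be the set of rows of $B$ for which this number is $j$. For each non-empty $B_j$,
$$|B_j|^{r/j}=p^{-r}\big(|B_j|p^j\big)^{r/j}\le p^{-r}+|B_j|p^{j-r}.$$
By Lemma 5, the number of nodes marked for $Q$ is at most
$$K\Big((k+1)p^{-r}+\sum_{R\in B}p^{|Q\setminus R|}\Big).$$

We sum this over the at most $\binom kt\le k^r$ sets $Q$, applying Lemma 6 to the inner sum. The rows that share at most $s-1$ columns with $x$ contribute at most $2m(kp)^d$. Every other row of $B$ shares $s$ columns with $x$, one of which lies outside $H_\ell$. There are at most $k\cdot2hkmp$ such rows, and each contributes at most $2(kp)^{d-1}$. The total number of cuts is therefore at most
$$N+K\Big((k+1)(k/p)^r+(2+4hk)\,m(kp)^d\Big).$$
By the choice of $p$, we have $(k/p)^r\le2m^{r/g}$ and $m(kp)^d\le k^{2d}m^{r/g}$. So there are $O(k^{2d+5}\lambda^4m^{r/g})$ cuts. Since $m-|F|=z_s$ and $d\le2(t-s)$, Lemma 3 gives the stated bound.

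*All queries are served.* The depth $\ell$ and the sets $B_j$ do not depend on the coins. Over all choices of $x$, $Q$, $s$ and $j$, we invoked Lemma 5 at most $(km+1)^k\,2^k\,k(k+1)\le2^{4k\lambda}$ times. Including the event that a row is left over, the failure probability is at most $2^{4k\lambda}e^{-10k\lambda}+m(2km)^{-3}<1/4$. □

A grid shows that the exponent cannot be lowered.

**Theorem 8.** *Let $1\le s<t\le k$, let $g=k-s+1$, and let $m>(t-s)^g$. There is a dictionary of $m$ rows such that, in every order, some query with $|x|=t$ and $z_s=0$ has*
$$|T|\ge\frac{m^{(k-t)/(k-s+1)}}{4g\,(t-s)^g}.$$

*Proof.* Let $d=t-s+1$ and $y=\lceil m^{1/g}\rceil\ge d$. Take a core of $s-1$ columns and $g$ further disjoint groups of $y$ columns each. The dictionary consists of any $m$ distinct rows, each made of the core and one column from each group. A query consists of the core and $d$ columns from a single group. It has $t$ columns and shares at most $s$ with any row. There are $g\binom yd\le2gm^{d/g}$ queries.

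Let $b\le m$ be the least power of two exceeding $(d-1)^g$. Any $b$ distinct rows use at least $d$ columns of some group. So each of the $m/b\ge m/(2(d-1)^g)$ blocks of length $b$ is live for some query. Now average over the queries. □

For $s=t-1$, the factor $(t-s)^g$ equals $1$. The two theorems then agree up to $\mathrm{poly}(k,\lg m)$ for all $k$, $t$ and $m$. For smaller $s$, they agree in the same sense whenever $k-s$ is bounded. They also settle the worst case of incremental search.

**Corollary 9.** *Let the query change one bit at a time, always having at most $k$ ones. In the order of Theorem 7, the new composite tree can be built in time*
$$k^{O(1)}m^{1-2/(k-t+2)}\lg^5m+O(kz\lg m),$$
*where $z$ is the new number of matches. For some dictionary and every order, there are arbitrarily long sequences of changes, with no matches, in which the tree gains $\Omega(m^{1-2/(k-t+2)}/k)$ nodes per change on average.*

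*Proof.* For the first claim, rebuild the tree. For the second, take the query of Theorem 8 with $s=t-1$, and switch one of its bits off and on repeatedly. The tree is empty whenever that bit is off. □

## 4 Extensions

The grid of Theorem 8 becomes easy if we keep $g$ copies of the index, each sorted by one group. This suggests storing several orders and letting each query choose one. We determine the resulting exponent for two-term conjunctive queries, that is, for $|x|=t=2$. Recall $\sigma_k$ from Section 1.1.

**Theorem 10.** *Every dictionary has $k\lambda$ orders such that each query with $|x|=t=2$ and $z$ matches satisfies*
$$|T|\le k^{O(1)}m^{\sigma_k}\lg^5m+z(\lg m+1)$$
*in one of them. That order is determined by the numbers of the two query columns.*

*Proof.* Each of the $\lambda$ bit positions of the column numbers divides the columns into side 0 and side 1. Fix a position, and let $\Gamma_j$ be the set of rows with $j$ columns on side 0. For $0<j<k$ we order $\Gamma_j$ in two ways. The first runs Section 2.2 on the side-0 parts of its rows, with $\kappa=j$. The second runs it on the side-1 parts, with $\kappa=k-j$. Both keep the original column numbers.

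For each $j_0\in\{0,\dots,k-1\}$, list $\Gamma_0,\dots,\Gamma_k$, using the first way for $j\le j_0$ and the second for $j>j_0$. The groups $\Gamma_0$ and $\Gamma_k$ are ordered arbitrarily. This gives $k\lambda$ orders.

Let $x=\{a,b\}$, and take a position at which, say, $a$ is on side 0 and $b$ is on side 1. Let $F$ be the set of non-matching rows, and put
$$\alpha=8k\lambda a,\qquad\beta=8k\lambda b,\qquad M=8k^2\lambda m.$$
Cut between the groups. No further cuts are needed in $\Gamma_0$ or $\Gamma_k$. For $0<j<k$, let $r_1=j-1$ and $r_2=k-j-1$. In the first order of $\Gamma_j$ we can certify $(F,x)$ by either of two markings.

1. Let $\ell$ be the last depth with $a\notin H_\ell$, so that $1/p_\ell<2ha\le\alpha$. Mark the $\{a\}$-nodes of depth at most $\ell$. By Lemma 5(a), there are at most $K\alpha^{r_1}$ of them. By (P), in each resulting interval either no row contains $a$ or all rows do. In the latter case no row of $F$ there contains $b$.

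2. Let $B$ be the set of rows of $F\cap\Gamma_j$ that contain $b$, so that $|B|\le km/b=M/\beta$. Their side-0 parts have $j$ columns, none equal to $a$. Mark the $\{a\}$-nodes $v$ with $S_v\cap B\ne\emptyset$. By Lemma 5(b), there are at most $K(M/\beta)^{r_1/(r_1+1)}$ of them. Each resulting interval avoids $a$, or has no row of $B$, or is a leaf interval, whose rows agree on $a$.

The second order is symmetric. So the two orders of $\Gamma_j$ need at most $N+Kf_0(j)$ and $N+Kf_1(j)$ cuts respectively, where
$$f_0(j)=\min\{\alpha^{r_1},(M/\beta)^{r_1/(r_1+1)}\},\qquad f_1(j)=\min\{\beta^{r_2},(M/\alpha)^{r_2/(r_2+1)}\}.$$
The function $f_0$ is non-decreasing in $j$, and $f_1$ is non-increasing. Hence one value of $j_0$ selects the smaller of the two for every $j$.

Let $f=\min\{f_0(j),f_1(j)\}$. If $r_1r_2=0$, which is always so for $k\le3$, then $f=1$. Otherwise $f^{1+1/r_1}\le M/\beta$ and $f^{1/r_2}\le\beta$. Multiplying these gives $f^{1+1/r_1+1/r_2}\le M$. Since $r_1+r_2=k-2$, the exponent is least when $r_1$ and $r_2$ are as equal as possible, so $f\le M^{\sigma_k}$. In all there are at most $k(1+N+KM^{\sigma_k})$ cuts, and Lemma 3 gives the bound.

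Over all queries we invoked Lemma 5 at most $4k(km)^2$ times, and the runs of the algorithm handle at most $2\lambda m$ rows in total. By a union bound, with positive probability every invocation succeeds and no row is left over. □

The lower bound cannot average over all queries, because each order may specialize in an arbitrary set of them. We choose the queries at random and show that every large set of them is hard. The counting step is in the style of the fingerprint argument of Kleitman and Winston [8].

**Theorem 11.** *For each fixed $k\ge4$ there are $\varepsilon,C>0$ such that the following holds for all sufficiently large $m$ and all $1\le L\le m^\varepsilon$. There is a dictionary of $m$ rows such that, for any $L$ orders, some query with $|x|=t=2$ and no matches has*
$$|T|\ge m^{\sigma_k}/(L\lg m)^C$$
*in every one of them.*

*Proof.* Implied constants depend on $k$, and $\varepsilon$ is small in terms of $k$. Let $r_1=\lfloor k/2\rfloor-1$, $r_2=\lceil k/2\rceil-1$ and $J=(r_1+1)(r_2+1)$. For an integer $y$, put
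$$n_1=y^{r_2},\qquad n_2=y^{r_1},\qquad D=n_1^{r_1}=n_2^{r_2},\qquad P=n_1n_2 .$$
Then $DP=D^{1/\sigma_k}$. Take the largest $y$ with $DP\le m$, so that $D=\Theta(m^{\sigma_k})$.

Let $V_1$ and $V_2$ be disjoint sets of $n_1$ and $n_2$ columns. A *pair* is an element of $V_1\times V_2$. For a set $Y$ of pairs and a set $U$ of columns, $Y[U]$ denotes the pairs of $Y$ with both ends in $U$.

*Step 1: the rows.* A *candidate* consists of $r_1+1$ columns of $V_1$ and $r_2+1$ columns of $V_2$. It has $k$ columns and contains $J$ pairs. There are at most $D^2P/4$ candidates. Select each independently with probability $1/D$. With probability $1-o(1)$, the following hold.

- (i) At most $DP$ candidates are selected.
- (ii) At most $\lg D$ selected candidates have a given part on one side and contain a given column of the other side.
- (iii) For every set $Y$ of at least $P/(32L)$ pairs, $\Omega(DP/L^J)$ selected candidates have all their pairs in $Y$.

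Property (i) follows from Chernoff's bound. In (ii), each of polynomially many choices admits at most $D$ candidates, so it fails with probability at most $1/\lceil\lg D\rceil!=D^{-\omega(1)}$.

For (iii), two applications of Jensen's inequality show that at least a $(32L)^{-J}$ fraction of the tuples in $V_1^{r_1+1}\times V_2^{r_2+1}$ have all their pairs in $Y$. The fraction of tuples with a repeated column is $O(1/y)=o(L^{-J})$. The expected number of suitable selected candidates is therefore $\Omega(DP/L^J)=\omega(P)$. The number falls below half its mean with probability $e^{-\omega(P)}$, and there are only $2^P$ sets $Y$.

*Step 2: the queries.* Let $w=\lceil128L\ln(5D)\rceil$. Call a set of pairs *simple* if it is obtained from $V_1\times V_2$ by deleting all pairs inside each of some sets $U_1,U_2,\dots$ with $\sum_i|U_i|\le P/w$. Such a list can be written as a string of length $\lfloor P/w\rfloor$ over $2(n_1+n_2)+1\le5D$ symbols: a column, a column that ends a set, or a blank. So there are at most $e^{P/(128L)}$ simple sets.

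Let $G$ contain each pair independently with probability $1/2$. By Hoeffding's inequality, $|Y\setminus G|<|Y|/4$ has probability at most $e^{-|Y|/8}$. Hence, with probability $1-o(1)$, we have $|G|\ge P/4$ and

- (iv) every simple $Y$ with $|Y|\ge P/(8L)$ has $|Y\setminus G|\ge P/(32L)$.

Fix choices with all these properties. The dictionary consists of the selected candidates that contain no pair of $G$, padded with empty rows to size $m$. The queries are the pairs of $G$, and none of them has a match.

*Step 3: the rows that are hard for one order.* Given $L$ orders, assign each query to an order that minimizes its composite tree. Some order receives a set $G'$ of at least $P/(4L)$ queries. We work with this order from now on.

Start with $Y=V_1\times V_2$. While some set $U$ has $|Y[U]|>w|U|+8L|G'[U]|$, delete $Y[U]$ from $Y$. At most $P$ pairs are deleted in total, so the sets used satisfy $\sum|U|\le P/w$ and $\sum|G'[U]|\le P/(8L)$. The final $Y$ is therefore simple, and it retains at least $P/(8L)$ pairs of $G'$. It also satisfies
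$$|G'[U]|\ge\frac{|Y[U]|-w|U|}{8L}\qquad\text{for every }U.\tag{$*$}$$
Let $\mathcal R$ be the set of selected candidates with all their pairs in $Y\setminus G$. These are rows of the dictionary, and by (iv) and (iii), $|\mathcal R|=\Omega(DP/L^J)$.

*Step 4: charging rows to blocks.* Let $W=2(4w)^k\lg D$. For a set $X$ of rows, let $u(X)$ be the size of their union. Call $X$ *thin* if $|X'|\le Wu(X')$ for all $X'\subseteq X$. Working upward, we give each block a thin set of its rows from $\mathcal R$. A block of length one receives its row if that row is in $\mathcal R$, and the empty set otherwise.

At a longer block $I$, let $X$ be the union of the sets given to its two halves. Then
$$|X'|\le2Wu(X')\qquad\text{for all }X'\subseteq X.\tag{$**$}$$
Choose $Z_I\subseteq X$, possibly empty, to maximize $|Z_I|-Wu(Z_I)$. Then $|Z_I|\ge Wu(Z_I)$. The set $X\setminus Z_I$ is thin, since adding a violating subset to $Z_I$ would increase the objective. We give $X\setminus Z_I$ to $I$ and charge the rows of $Z_I$ to $I$.

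We claim that $I$ is live for at least $|Z_I|/(4W)$ queries of $G'$. Start with $U$ equal to the union of $Z_I$. Repeatedly remove a column that lies in at most $4w$ pairs of $Y[U]$. A row of $Z_I$ that lies inside $U$ and contains this column has at most $(4w)^k$ possibilities for its part on the other side. By (ii), each removal therefore loses at most $W/2$ rows. In total, at most $Wu(Z_I)/2\le|Z_I|/2$ rows are lost.

The final $U$ thus contains at least $|Z_I|/2$ rows of $Z_I$, and $(**)$ gives $|U|\ge|Z_I|/(4W)$. Every column of $U$ lies in more than $4w$ pairs of $Y[U]$, so $|Y[U]|\ge2w|U|$. Now $(*)$ gives $|G'[U]|\ge w|U|/(8L)\ge|U|$. The block $I$ is live for every query in $G'[U]$, which proves the claim.

The thin set at the root has at most $W(n_1+n_2)\le2WP$ rows, which is at most $|\mathcal R|/2$ because $WL^J=o(D)$. Every other row of $\mathcal R$ is charged. So the composite trees of the queries in $G'$ have at least $|\mathcal R|/(8W)$ nodes in total. As $|G'|\le P$, one of them has
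$$\Omega\big(D/(L^JW)\big)\ge m^{\sigma_k}/(L\lg m)^C$$
nodes. This order was the best of the $L$ for that query. □

## 5 Conclusion

Reordering the dictionary gives the composite tree algorithm a worst-case guarantee that needs no assumption on the distribution of rows or queries. The optimal exponent is $1-2/(k-t+2)$, and one order attains it for all thresholds. The linear-cost example of [9] has $k-t=\lg m-1$, and our bounds explain this choice. Up to $\mathrm{poly}(k,\lg m)$ factors, linear cost can be forced when $k-t=\Omega(\lg m)$, while a polynomial saving in the cost beyond reporting matches is always available when $k-t$ is bounded. For two-term conjunctive queries and fixed $k\ge3$, logarithmically many orders give a further polynomial saving, with optimal exponent $\sigma_k$.

### 5.1 Future Work

We have not optimized the powers of $k$ and $\lg m$, and as they stand they are too large to predict practical performance. We also do not know, in general, the exponent for several orders when $|x|=t\ge3$. For fixed $k$ with $k-t\ge2$, adding $t-2$ common columns to the rows and queries of Theorem 11 shows that it is at least $\sigma_{k-t+2}$. Theorem 7 shows that it is at most $1-2/(k-t+2)$.
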